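\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Value of Memory in Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60E07, 60E15, 60J20, 91E40}
\keywords{learning theory, harmonic mean, stable law, sampling without replacement, hitting times}

\begin{abstract}
Komarova and Rivin estimated, up to constant factors, how many words a student needs in order to learn one of $n$ randomly overlapping concepts with probability $1-\Delta$, with and without memory. We estimate the time of learning with memory for arbitrary overlaps, with an explicit additive error. For random overlaps this gives exact asymptotics and limit laws, and corrects the dependence on $\Delta$. We then determine, up to absolute constants, the largest factor by which memory can speed up learning. It is finite unless $\Delta$ is one of $\frac12,\frac23,\frac34,\dots$, and we find its exact rate of growth near each of these points.
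\end{abstract}
\maketitle

A teacher wishes to convey one of the concepts $R_1,\dots,R_n$, say $R_1$, and produces independent random words referring to it. A word also fits the wrong concept $R_i$ with probability $a_i\in[0,1)$, called the \emph{overlap}. The student starts from a uniformly random guess and keeps each guess until a word contradicts it. The \emph{memoryless learner} then chooses uniformly among the other $n-1$ concepts. The \emph{learner with full memory} chooses uniformly among those not yet rejected. Let $\tau$ and $\tau'$ be the numbers of words which the first and the second student hear before guessing $R_1$. For given overlaps and $0<\Delta<1$, let $N_\Delta$ be the least integer $t\ge0$ with $\PP(\tau>t)\le\Delta$, and define $N'_\Delta$ from $\tau'$ in the same way. We ask:
\begin{quote}
\emph{How many words does each student need, and how much can memory save?}
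\end{quote}

Komarova and Rivin \cite{kr1} took the numbers $1-a_i$ to be independent, with a common density satisfying
\begin{equation}\label{density}
f(x)=cx^\beta+O(x^{\beta+\delta})\quad(x\to0),\qquad c,\delta>0,\quad\beta>-1.
\end{equation}
Their main theorem gives $N_\Delta$ and $N'_\Delta$ the orders $|\log\Delta|h(n)$ and $(1-\Delta)^2h(n)$, where $h(n)$ is $n\log n$, $n$ or $n^{1/(1+\beta)}$ according as $\beta$ is zero, positive or negative. The memoryless half is treated at length in \cite{kr2}, and Rivin \cite{ri1,ri2} compares both students with the batch learner. We know of no later published improvement for learning with memory.

All our results are expressed through
\[
y_i=\frac1{1-a_i},\qquad S=\sum_{i=2}^ny_i,\qquad Q=\sum_{i=2}^ny_i^2,\qquad M=\max_iy_i .
\]
The first replaces each estimate of Komarova and Rivin by a limit law. We write $\Rightarrow$ for convergence in distribution as $n\to\infty$.

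\begin{itheorem}\label{A}
Assume \eqref{density}, put $\alpha=1+\beta$, and fix $\Delta\in(0,1)$.
\begin{itemize}
\item If $\beta=0$, let $s_n=cn\log n$ and $b_n=n$. Then
\begin{equation}\label{fluct}
\frac1{b_n}\left(\frac{N_\Delta}{|\log\Delta|}-s_n,\ \frac{N'_\Delta}{1-\Delta}-s_n\right)\Rightarrow(\mathcal Y,\mathcal Y),
\end{equation}
where $\mathcal Y$, the limit of $(S-s_n)/b_n$, is stable of exponent $1$.
\item If $\beta>0$, let $s_n=n\EE y_2$, and let $b_n$ be $n^{1/\alpha}$, $\sqrt{n\log n}$ or $\sqrt n$ according as $\beta<1$, $\beta=1$ or $\beta>1$. Then \eqref{fluct} holds with $\mathcal Y$ stable of exponent $\min(\alpha,2)$.
\item If $\beta<0$, let $b_n=(cn/\alpha)^{1/\alpha}$. Then $(N_\Delta,N'_\Delta)/b_n\Rightarrow(q_\Delta,q'_\Delta)$, a pair of positive random variables defined in Section~\ref{random}.
\end{itemize}
Moreover, if $\beta\ge0$ and $\Delta_0<1$, then
\[
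\frac{N_\Delta}{|\log\Delta|\,s_n}\to1\qquad\text{and}\qquad
\frac{N'_\Delta}{(1-\Delta)s_n+M|\log\Delta|}\to1
\]
in probability, uniformly over $0<\Delta\le\Delta_0$.
\end{itheorem}

Thus for $\beta\ge0$ the right factor is $1-\Delta$. The value $\frac12(1-\Delta)^2S$ computed in \cite{kr1} is a truncated mean of $\tau'$ rather than a quantile, though it has the right order in $n$ for fixed $\Delta$. There is also a second regime for small $\Delta$. For instance, if $\beta=0$, then $N'_{1/n}/(cn\log n)\Rightarrow1+1/E$, with $E$ standard exponential.

Behind Theorem~\ref{A} are inequalities which need no hypothesis on the overlaps.

\begin{itheorem}\label{B}
For all $n\ge2$, all overlaps and all $\Delta\in(0,1)$:
\begin{itemize}
\item the learner with full memory satisfies
\begin{equation}\label{B1}
\bigl|N'_\Delta-(1-\Delta)S\bigr|\le\frac{106}{\Delta}\,\frac QS;
\end{equation}
\item if $\Delta\le1/3$ and $d_*=1/|\log\max_ia_i|$ (with $1/|\log0|=0$), then
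\begin{equation}\label{B2}
\frac1{35}\le\frac{N'_\Delta}{S+d_*|\log\Delta|}\le3;
\end{equation}
\item the memoryless learner satisfies
\begin{equation}\label{B3}
\bigl|N_\Delta-|\log\Delta|\,S\bigr|\le\bigl(2|\log\Delta|+32\bigr)\frac QS.
\end{equation}
\end{itemize}
\end{itheorem}

The quantity $Q/S$ is of order $n/\log n$ for uniform overlaps, and is bounded in probability when $\beta>1$. In the latter case the learning time is therefore known to within $O(1)$ words.

Komarova and Rivin concluded from their theorem that, at fixed $\Delta$, memory gains only a constant factor. Our last theorem decides when this is true for all overlaps, and finds the factor. Define the \emph{value of memory} by
\[
V(\Delta)=\sup N_\Delta/N'_\Delta,
\]
the supremum being over all $n>1/(1-\Delta)$ and all overlaps. (For smaller $n$ both times vanish.) Put
\[
\Lambda(\Delta)=\max_{k\ge1}\frac{-\log|1-k(1-\Delta)|}{\log(k+1)},\qquad
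\kappa_k=\inf_{m\ge2}\,m\log\Bigl(1+\frac k{m-1}\Bigr),
\]
where $k$ and $m$ are integers.

\begin{itheorem}\label{C}
The value of memory has the following properties.
\begin{itemize}
\item $V(\Delta)$ is finite if and only if $\Delta\notin\{\frac12,\frac23,\frac34,\dots\}$.
\item There are absolute constants $C_1,C_2>0$ such that for all $\Delta$,
\[
C_1\bigl(1+\Lambda(\Delta)\bigr)\le V(\Delta)\le C_2\bigl(1+\Lambda(\Delta)\bigr).
\]
\item For each $k\ge1$, as $\Delta\to1-1/k$ through other values,
\[
V(\Delta)=\frac{1+o(1)}{\kappa_k}\,\log\frac1{|1-k(1-\Delta)|}.
\]
\end{itemize}
\end{itheorem}

For example $\kappa_1=1$ and $\kappa_2=2$, so $V(\Delta)/|\log\Delta|\to1$ as $\Delta\to0$. We have not tried to optimize $C_1$, $C_2$ or the constants of Theorem~\ref{B}.

Our contribution lies in the results on $N'_\Delta$ and in Theorem~\ref{C}. The statements about $N_\Delta$ alone are included for comparison, and are obtained by known methods: the eigenvalue equation of \cite{kr1,kr2}, and the spectral treatment of hitting times as in Aldous and Brown \cite{ab}. The memoryless learner is a version of Bouchaud's trap model on the complete graph, whose spectrum and scaling limit were studied by Bovier and Faggionato \cite{bf} and by Fontes and Mathieu \cite{fm}.

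\section{Random orders and geometric sums}

Let $U_1,\dots,U_n$ be independent and uniform in $[0,1]$. Unless a range is shown, sums are over $2\le i\le n$. We abbreviate
\[
L=|\log\Delta|,\qquad\rho=Q/S^2 .
\]
Our first lemma says that the weight preceding a marked place in a random order is nearly uniform. It belongs to renewal theory for sampling without replacement, developed by Neyman \cite{ne}. The numbers $\pi_i(t)$ in the proof are the Shapley values studied there.

\begin{lemma}\label{order}
Let $w_i>0$, $\sum w_i=1$, and $W=\sum w_i\one(U_i<U_1)$. Then $|\PP(W\le t)-t|\le4\sum w_i^2$ for $0\le t\le1$.
\end{lemma}

\begin{proof}
Let $W_i=\sum_jw_j\one(U_j<U_i)$. The intervals $I_i=[W_i,W_i+w_i)$ tile $[0,1)$. Hence, for $0\le t<1$, the numbers $\pi_i(t)=\PP(t\in I_i)$ add up to $1$. The lengths of the sets $I_i\cap[0,t]$ add up to $t$, so
\[
\sum w_i\PP(W_i+w_i\le t)\le t\le\sum w_i\PP(W_i\le t).
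\]
Now $W_i$ has the same law as $\widetilde W_i=\sum_{j\ne i}w_j\one(U_j<U_1)$, and $\widetilde W_i\le W\le\widetilde W_i+w_i$. So $\PP(W\le t)$ lies between the same two sums. The distribution function of $W$ is therefore everywhere within
\[
\omega=\sup_{0\le t<1}\sum w_i\pi_i(t)
\]
of the uniform one. This in turn gives
\[
\pi_i(t)=\PP(t-w_i<\widetilde W_i\le t)\le\PP(t-w_i<W\le t+w_i)\le2w_i+2\omega .
\]
Multiplying by $\pi_i(t)$ and summing, we get $\sum\pi_i(t)^2\le4\omega$. By the Cauchy--Schwarz inequality, $\omega^2\le4\omega\sum w_i^2$.
\end{proof}

The number of words needed to reject $R_i$ is a geometric variable $G_i$, with $\PP(G_i>t)=a_i^t$ for integers $t\ge0$. It has mean $y_i$ and variance at most $y_i^2$. For $u\ge0$ and $\mu<1/y_i$,
\begin{equation}\label{geom}
\PP(G_i\le u)\le\frac u{y_i},\qquad\EE(1-\mu)^{-G_i}=\frac1{1-\mu y_i}.
\end{equation}
We may also write $G_i=1+\lfloor d_iE_i\rfloor$, where $E_i$ is standard exponential and $d_i=1/|\log a_i|\in[y_i-1,y_i]$.

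\begin{lemma}\label{geosum}
Let the $G_i$ be independent of each other and of the $U_j$. Put $Z=\sum G_i$ and $W=\sum G_i\one(U_i<U_1)$. For all real $t\ge0$,
\[
\bigl|\PP(W\le t)-\EE\min(t/Z,1)\bigr|\le48\rho .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{order} with $w_i=G_i/Z$. By Chebyshev's inequality,
\[
\EE\sum G_i^2/Z^2\le\PP(Z<S/2)+4S^{-2}\sum\EE G_i^2\le4\rho+8\rho.\qedhere
\]
\end{proof}

\section{Statistics of the overlaps}

Under \eqref{density} we have $\PP(y_i>u)=(c/\alpha)u^{-\alpha}(1+O(u^{-\delta}))$. We collect the classical consequences; compare \cite{kr2}. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate $1$, and let $\xi_j=\Gamma_j^{-1/\alpha}$. Let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the $y_i$ in decreasing order, followed by zeros.

\begin{lemma}\label{stat}
Let $s_n$ and $b_n$ be as in Theorem~\ref{A}. In all cases $M/(cn/\alpha)^{1/\alpha}\Rightarrow\xi_1$. If $\beta\ge0$, then $(S-s_n)/b_n$ converges to a stable law of exponent $\min(\alpha,2)$, and in probability
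\[
S/s_n\to1,\qquad Q/(b_nS)\to0,\qquad Q/(MS)\to0 .
\]
If $\beta<0$, then $(y_{(j)}/b_n)_{j\ge1}\Rightarrow(\xi_j)_{j\ge1}$ in the space $\ell^1$.
\end{lemma}

\begin{proof}
Any fixed number of the largest $y_i$, divided by $(cn/\alpha)^{1/\alpha}$, converge jointly to the corresponding $\xi_j$; see \cite{lwz}. The stable limit of $S$ is in \cite[XVII.5]{fe}. For $\alpha=1$ the centering uses the fact that $\EE[y_i;y_i\le n]-c\log n$ converges.

The same limit theorem applied to $y_i^2$ (or the law of large numbers, if $\alpha>2$) shows that $Q/b_n^2$ is bounded in probability. For $\beta\ge0$ we have $b_n=o(s_n)$ and $b_n^2=o(n^{1/\alpha}s_n)$, which gives the three limits.

For $\beta<0$ the sum $\sum_j\xi_j$ is almost surely finite, and
\[
b_n^{-1}\,\EE\sum y_i\one(y_i\le\varepsilon b_n)=O(\varepsilon^{1-\alpha})
\]
uniformly in $n$. So the convergence of the coordinates extends to $\ell^1$.
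\end{proof}

\section{The two students}

\subsection{A common construction}\label{clocks}
We use the standard coupling of sampling with and without replacement (see, for example, \cite{bps}). Give each concept an independent Poisson clock of rate $1$. The successive rings form a sequence of independent uniform concepts. Attach to each ring of clock $i\ge2$ an independent \emph{mark} distributed as $G_i$, and let $\zeta$ be the time of the first ring of clock $1$.

Let $\bar\tau$ be the sum of all marks before time $\zeta$. If we delete each ring which immediately follows a ring of the same clock, we get the guesses of the memoryless learner, and the remaining marks add up to $\tau$. If we keep only the first ring of each clock, we get $\tau'$. Thus
\begin{equation}\label{rep}
\tau'=\sum G_i\one(U_i<U_1)\le\tau\le\bar\tau,
\end{equation}
where $G_i$ is the first mark of clock $i$ and $-\log(1-U_i)$ is the time of its first ring. Each clock $i\ge2$ rings once on average before $\zeta$, and a ring is immediately repeated with probability $1/n$. Hence
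\begin{equation}\label{lazy}
\EE(\bar\tau-\tau)=S/n .
\end{equation}

\subsection{Learning without memory}

\begin{proof}[Proof of \eqref{B3}]
Put $x_i=1-a_i$. Let $T$ be the transition matrix restricted to the wrong concepts, so that $T_{ii}=a_i$ and $T_{ij}=x_i/(n-1)$ for $j\ne i$. As in \cite{kr2}, let $\mu\in(0,\min x_i)$ solve $\sum\mu/(x_i-\mu)=1$. Then $\mu\le x_i/2$ for every $i$, so $S\le1/\mu\le2S$ and
\[
\frac1\mu=S+\sum\frac{\mu y_i^2}{1-\mu y_i}\le S+\frac{2Q}S .
\]
The vector $h_i=x_i/(x_i-\mu)$ satisfies $1\le h_i\le2$, $\sum h_i=n$, and $Th=\lambda h$ with $\lambda=1-n\mu/(n-1)$. Since $h$ is positive, $\lambda$ is the spectral radius of $T$. From $\PP(\tau>t)=n^{-1}\one^{\mathsf T}T^t\one$ we obtain
\begin{equation}\label{crude}
\lambda^t/2\le\PP(\tau>t)\le\lambda^t .
\end{equation}
So $N_\Delta\le L/\mu+1$. As $Q/S\ge1$, this proves the upper bound.

For the lower bound, note that $T$ is self-adjoint for the inner product $\langle u,v\rangle=\sum y_iu_iv_i$, and that $(I-T)\one=x/(n-1)$. In an orthonormal eigenbasis $v_j$ with $v_1$ proportional to $h$,
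\[
\PP(\tau>t)=\frac{\langle x,T^t\one\rangle}n=\sum_jA_j\lambda_j^t,\qquad
A_j=\frac{\langle x,v_j\rangle^2}{n(n-1)(1-\lambda_j)}\ge0 .
\]
Here $\sum_jA_j\le1$, and
\[
1/A_1=\mu\langle h,h\rangle=1+\sum\mu^2/(x_i-\mu)^2\le1+4\rho .
\]
Hence $\PP(\tau>t)\ge(2A_1-1)\lambda^t\ge(1-8\rho)\lambda^t$. Together with \eqref{crude} this gives $\PP(\tau>t)\ge e^{-16\rho}\lambda^t$, so $N_\Delta\ge(L-16\rho)/|\log\lambda|$. Finally, since $S/n\le Q/S$,
\[
2S\ge\frac1{|\log\lambda|}\ge\frac{n-1}{n\mu}-1\ge S-\frac{2Q}S .
\]
Therefore $N_\Delta\ge LS-(2L+32)Q/S$.
\end{proof}

\subsection{Learning with memory}
By \eqref{rep}, Lemma~\ref{geosum} applies to $\tau'$. Also $\tau'\le Z$.

\begin{proof}[Proof of \eqref{B1}]
For $0\le t\le S$ and $z>0$,
\[
\min(t/z,1)\le\frac tS-\frac{t(z-S)}{S^2}+\frac{4(z-S)^2}{S^2}.
\]
Indeed, for $z<S/2$ the last term is at least $1$ and the others are nonnegative. For $z\ge S/2$, the right side with $4$ replaced by $t/z\le2$ equals $t/z$. Lemma~\ref{geosum} now gives $\PP(\tau'\le t)\le t/S+52\rho$, which is also trivially true for $t>S$. Hence $N'_\Delta\ge(1-\Delta)S-52\rho S$.

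For the upper bound, suppose first that $\rho\le\Delta/96$. Put
\[
\varepsilon=\Delta-48\rho\ge\Delta/2,\qquad t=S(1-\varepsilon+\rho/\varepsilon)\le2S.
\]
By concavity, $1-t/Z\le\Theta:=1-t/S+t(Z-S)/S^2$. The variable $\Theta$ has mean $\varepsilon-\rho/\varepsilon$ and variance at most $4\rho$, so $\EE\Theta^2\le(\varepsilon+\rho/\varepsilon)^2$. Therefore
\[
\EE(1-t/Z)_+\le\tfrac12\bigl(\EE\Theta+\EE|\Theta|\bigr)\le\varepsilon .
\]
Lemma~\ref{geosum} gives $\PP(\tau'>t)\le\Delta$, so $N'_\Delta\le t\le(1-\Delta)S+50\rho S/\Delta$.

If $\rho>\Delta/96$, Chebyshev's inequality for $Z$ gives
\[
N'_\Delta\le S\bigl(1+\sqrt{\rho/\Delta}\bigr)\le106\rho S/\Delta .\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} The order $Q/S$ of the error cannot be improved. Let all the $y_i$ equal $y$, so that $Q/S=y$. Then $n\PP(\tau'\le t)=1+\EE\min(K,n-1)$, with $K$ binomial with parameters $t$ and $1/y$. For fixed $y$ and $\Delta$ and large $n$, it follows that $N'_\Delta$ is within $2$ of $(1-\Delta)S-\Delta y$.

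\begin{proof}[Proof of \eqref{B2}]
If $Z\le S/16$, then $\sum y_i\one(G_i\le y_i/8)\ge S/2$. By \eqref{geom} and Markov's inequality, this has probability at most $1/4$. Given the $G_i$, the variables $\tau'$ and $Z-\tau'$ have the same law. Thus $\PP(\tau'>S/32)\ge3/8>\Delta$, and $S\le32N'_\Delta$.

The concept with the largest overlap $a_*$ is tried with probability $1/2$, so $\PP(\tau'>t)\ge a_*^t/2$. Hence $N'_\Delta\ge d_*(L-\log2)\ge d_*L/3$. The two estimates give the lower bound.

For the upper bound we use $Z\le S+\sum d_iE_i$, and may assume $d_*>0$. Since $1/(1-u)\le e^{2u}$ on $[0,1/2]$, we have
\[
\EE\exp\Bigl(\sum d_iE_i/(2d_*)\Bigr)\le e^{S/d_*}.
\]
Markov's inequality gives $\PP(Z>3S+2d_*L)\le\Delta$.
\end{proof}

Under a mild condition, \eqref{B1} and \eqref{B2} combine into a single asymptotic formula.

\begin{theorem}\label{uniform}
Fix $\Delta_0<1$. Along any sequence of overlap vectors with $Q/(MS)\to0$, we have, uniformly in $0<\Delta\le\Delta_0$,
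\[
N'_\Delta=(1+o(1))\bigl((1-\Delta)S+M|\log\Delta|\bigr).
\]
\end{theorem}

\begin{proof}
Since $Q\ge M^2$ and $Q\ge S$, we have $M/S\to0$ and $M\to\infty$. Also $\rho\le M/S\to0$. Fix $\varepsilon\in(0,1/2)$. The range $\Delta\ge\varepsilon/2$ is covered by \eqref{B1}, so let $\Delta<\varepsilon/2$.

With $\mu=(1-\varepsilon)/M$, formula \eqref{geom} gives
\[
\PP(Z>t)\le(1-\mu)^t\prod(1-\mu y_i)^{-1}\le\exp(-\mu t+\mu S+\mu^2Q/\varepsilon).
\]
Hence
\[
N'_\Delta\le S+\frac Q{\varepsilon M}+\frac{ML}{1-\varepsilon}\le\frac{1+o(1)}{1-\varepsilon}\,(S+ML).
\]

Next let $i$ be an index with $a_i=a_*$. Exchanging $U_i$ and $U_1$ maps $\{\tau'>t,\,U_i>U_1\}$ into $\{\tau'>t,\,U_i<U_1\}$. Given $G_i>h$, the variable $G_i-h$ has the law of $G_i$. So for integers $t,h\ge0$,
\[
\PP(\tau'>t+h)\ge a_*^h\,\PP(\tau'>t,\,U_i<U_1)\ge\tfrac12a_*^h\,\PP(\tau'>t).
\]
For $t=N'_\varepsilon-1$ and $h=\lfloor d_*\log(\varepsilon/(2\Delta))\rfloor$ the right side exceeds $\Delta$. By \eqref{B1} and $M-1\le d_*\le M$,
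\[
N'_\Delta\ge N'_\varepsilon+h\ge(1-\varepsilon-o(1))(S+ML).
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Random overlaps}\label{random}
We first define the limit in Theorem~\ref{A} for $\beta<0$. Fix the summable sequence $(\xi_j)$. Take independent Poisson processes $\Pi_j$ of rate $1$ and independent standard exponential variables $\zeta$ and $E_{jl}$, and set
\[
\mathcal T=\sum_{j\ge1}\xi_j\sum_{l=1}^{\Pi_j(\zeta)}E_{jl},\qquad
\mathcal T'=\sum_{j\ge1}\xi_jE_{j1}\one\bigl(\Pi_j(\zeta)\ge1\bigr).
\]
The first is the clock of the $K$-process of \cite{fm}, stopped at time $\zeta$. Let $q_\Delta$ and $q'_\Delta$ be the $(1-\Delta)$-quantiles of $\mathcal T$ and $\mathcal T'$. They are random through their dependence on $(\xi_j)$.

\begin{proof}[Proof of Theorem~\ref{A}]
Let $\beta\ge0$. By Lemma~\ref{stat}, the errors in \eqref{B1} and \eqref{B3} are $o(b_n)$ in probability, which proves \eqref{fluct}. The uniform statements follow from the same lemma, \eqref{B3} and Theorem~\ref{uniform}.

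Let $\beta<0$. By Lemma~\ref{stat} and Skorokhod's representation theorem, it suffices to treat deterministic overlaps with $(y_{(j)}/b_n)\to(\xi_j)$ in $\ell^1$. In Section~\ref{clocks}, give the concept of rank $j$ the clock $\Pi_j$ and the marks $1+\lfloor d_{(j)}E_{jl}\rfloor$. Each mark, divided by $b_n$, tends to $\xi_jE_{jl}$. The concepts of rank greater than $K$ contribute $\sum_{j>K}y_{(j)}/b_n$ to $\EE\bar\tau/b_n$, and this is uniformly small for large $K$. Hence $\bar\tau/b_n\to\mathcal T$ and $\tau'/b_n\to\mathcal T'$ in probability. By \eqref{lazy}, $\tau/b_n\to\mathcal T$ as well.

Both limits are almost surely positive. They also give positive mass to every open interval in $(0,\infty)$. Indeed, given a small value of $\zeta$, the terms with $j\ge2$ have mean at most $\zeta\sum_j\xi_j$, while the first term is independent of them and equals $\xi_1E_{11}$ on the event $\Pi_1(\zeta)=1$. So the limiting quantiles are unique and positive, and the quantiles converge.
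\end{proof}

\section{The value of memory}

In this section $p=1-\Delta$. The exceptional values of $\Delta$ arise as follows. If $k-1$ concepts are almost impossible to reject, then each student avoids them with probability $1/k$. The student with memory can attain success probability $1/k$ after a bounded number of words, while the other only approaches it geometrically. We first make this precise, and then show that nothing worse can happen.

\subsection{Examples}

\begin{lemma}\label{example}
Let $k,s\ge1$ and $m\ge2$ be integers, and let $n=m+k$. If
\begin{equation}\label{excond}
\frac mn\Bigl(\frac{m-1}{n-1}\Bigr)^s>(1+ksn^2)\,|1-kp|,
\end{equation}
then $V(\Delta)>s/m$.
\end{lemma}

\begin{proof}
Choose $\eta>|1-kp|$ such that \eqref{excond} still holds with $\eta$ in place of $|1-kp|$. Then $n^2\eta<1$. Give $m$ wrong concepts the overlap $0$. Give the other $k-1$, which we call deep, the overlap $1-n^2\eta$.

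The student with memory succeeds within $m$ words if $R_1$ precedes all deep concepts. The same is true if the first guess is deep, is rejected at once, and is followed by $R_1$. Hence
\[
\PP(\tau'\le m)\ge\frac1k+\frac{k-1}{n(n-1)}\,n^2\eta\ge p,
\]
and $N'_\Delta\le m$. The memoryless student must either reach $R_1$ before any deep concept or reject a deep concept. Hence
\[
\PP(\tau\le s)\le\frac1k\Bigl(1-\frac mn\Bigl(\frac{m-1}{n-1}\Bigr)^s\Bigr)+sn^2\eta<\frac{1-\eta}k<p .
\]
So $N_\Delta>s$. In particular $1/n<p$, as the definition of $V$ requires.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{C}]
Take $m=2$. Then
\[
\tfrac n2(1+ksn^2)\le ksn^3\le(k+1)^{s+7},
\]
so \eqref{excond} holds whenever $(k+1)^{2s+7}|1-kp|<1$. Thus $V(\Delta)\ge(\Lambda(\Delta)-9)/4$, also when $\Lambda(\Delta)=\infty$. Since $V\ge1$ by \eqref{rep}, we get $V\ge C_1(1+\Lambda)$.

Now fix $k$, $m$ and $\varepsilon\in(0,1)$, and let $\eta=|1-kp|\to0$. Then \eqref{excond} eventually holds with
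\[
s=\left\lfloor\frac{(1-\varepsilon)\log(1/\eta)}{\log(1+k/(m-1))}\right\rfloor .
\]
Optimizing over $m$ and $\varepsilon$ gives $\liminf V(\Delta)/\log(1/\eta)\ge1/\kappa_k$.
\end{proof}

\subsection{Deep and shallow concepts}
Fix arbitrary overlaps and an integer $t\ge1$. Put $r=11000$, so that $r>512e^3$. Let $D=\{i:y_i\ge rt\}$ be the set of \emph{deep} concepts, let $J$ be the set of the remaining wrong concepts, and let $k=|D|+1$. Write $S_J$ and $M_J$ for the sum and the maximum of the $y_i$ over $J$.

In the construction of Section~\ref{clocks}, let $X(v)$ be the sum of the marks of the clocks in $J$ up to time $v$. Let $\zeta_D$ be the time of the first ring among the $k$ clocks in $D\cup\{1\}$. Define $\sigma'\le\sigma\le\bar\sigma=X(\zeta_D)$ just as $\tau'\le\tau\le\bar\tau$, but with $\zeta_D$ in place of $\zeta$. Put
\begin{gather*}
\ell'=\PP(\sigma'>t),\qquad\ell(s)=\PP(\sigma>s),\qquad\bar\ell(s)=\PP(\bar\sigma>s),\\
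\gamma'=\PP(\tau'\le t,\ \zeta_D<\zeta),\qquad\gamma(s)=\PP(\tau\le s,\ \zeta_D<\zeta).
\end{gather*}
The clock which rings at time $\zeta_D$ is uniform in $D\cup\{1\}$, independently of $\zeta_D$ and of the clocks and marks in $J$. Therefore
\begin{equation}\label{split}
\PP(\tau'\le t)=\frac{1-\ell'}k+\gamma',\qquad
\PP(\tau\le s)=\frac{1-\ell(s)}k+\gamma(s).
\end{equation}

We compare these two expressions term by term. Let $\phi_i=1-\EE e^{-G_i/t}$. By \eqref{geom},
\begin{equation}\label{phi}
y_i/(t+y_i)\le\phi_i\le1 .
\end{equation}
For any set $I$ of wrong concepts and $u\in[0,1]$, Markov's inequality gives
\begin{equation}\label{ball}
\PP\Bigl(\sum_{i\in I}G_i\one(U_i<u)\le t\Bigr)\le e\prod_{i\in I}(1-u\phi_i)\le\exp\Bigl(1-u\sum_{i\in I}\phi_i\Bigr).
\end{equation}

\begin{lemma}\label{deep}
If $s\ge(r+1)t$, then $\gamma(s)\ge2\gamma'$.
\end{lemma}

\begin{proof}
Put $\Phi=1+\sum\phi_i$ and $g=\sum_{i\in D}\PP(G_i\le t)$. On the event defining $\gamma'$, some $i\in D$ has $U_i<U_1$ and $G_i\le t$, and the other concepts contribute at most $t$. Conditioning on $U_1=u$ and using \eqref{ball}, we get
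\[
\gamma'\le g\int_0^1ue^{1-u(\Phi-2)}\,du\le e^3g/\Phi^2 .
\]

The event defining $\gamma(s)$ occurs if there is exactly one deep ring before $\zeta$, its mark is at most $rt$, and $X(\zeta)\le t$. Conditioning on $\zeta=v$, we get
\[
\gamma(s)\ge\sum_{i\in D}\PP(G_i\le rt)\int_0^\infty ve^{-kv}\,\PP(X(v)\le t)\,dv .
\]
For $i\in D$ we have $a_i^{jt}\ge1-j/r$, so
\[
\PP(G_i\le rt)=\PP(G_i\le t)\sum_{j=0}^{r-1}a_i^{jt}\ge\frac r2\,\PP(G_i\le t).
\]
By \eqref{phi}, $k\le2\Phi$. Also $\PP(X(v)>t)\le2(1-\EE e^{-X(v)/t})\le2v\Phi$. So the integrand is at least $v/4$ for $v\le1/(4\Phi)$, and $\gamma(s)\ge rg/(256\Phi^2)\ge2\gamma'$.
\end{proof}

The next lemma is Lundberg's inequality from ruin theory, in our setting.

\begin{lemma}\label{lund}
If $J\ne\emptyset$, then $\bar\ell(s)\le\exp\bigl(-s/(S_J/k+M_J)\bigr)$.
\end{lemma}

\begin{proof}
Let $\mu=1/(S_J/k+M_J)$. By \eqref{geom},
\[
\sum_{i\in J}\bigl(\EE(1-\mu)^{-G_i}-1\bigr)\le\frac{\mu S_J}{1-\mu M_J}=k .
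\]
So $(1-\mu)^{-X(v)}\one(v<\zeta_D)$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives $\bar\ell(s)\le(1-\mu)^s$.
\end{proof}

We now show that if a large multiple of $t$ words is not enough for the memoryless student to catch up on the shallow concepts, then the probability involved is very small.

\begin{lemma}\label{shallow}
If $s\ge160rt$ and $\ell'<\bar\ell(s)$, then $\bar\ell(s)\le(k+1)^{-s/(320rt)}$.
\end{lemma}

\begin{proof}
The hypothesis implies $J\neq\emptyset$. Put $\theta=S_J/(kt)$ and $B=40r$.

\emph{Step 1: $\theta<13r$.} By \eqref{phi}, $\sum_{i\in J}\phi_i\ge k\theta/(r+1)$. The least $U_i$ with $i\in D\cup\{1\}$ has density at most $k$, so \eqref{ball} gives $1-\ell'\le e(r+1)/\theta\le6r/\theta$. On the other hand, by Lemma~\ref{lund},
\[
1-\bar\ell(s)\ge1-e^{-12r/(\theta+r)}\ge\frac{12r}{\theta+13r}.
\]
Hence $12r/(\theta+13r)<6r/\theta$, that is, $\theta<13r$.

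\emph{Step 2: repetitions cost little.} Lemma~\ref{lund} now gives $\bar\ell(Bt)\le e^{-40/14}<1/16$. Moreover,
\[
\EE(\bar\sigma-\sigma')=\frac{S_J}k-\frac{S_J}{k+1}=\frac{\theta t}{k+1},
\]
so Markov's inequality gives $\bar\ell(Bt)\le\ell'+1/(k+1)$. With $\nu=\max(\ell',1/(k+1))$, the product of these bounds is
\begin{equation}\label{square}
\bar\ell(Bt)^2\le\nu/8 .
\end{equation}

\emph{Step 3: long marks are rare.} Let $H$ be the number of $i\in J$ with $G_i>t$, and let $\omega=\EE H=\sum_{i\in J}a_i^t\le S_J/t=k\theta$. If one of these $H$ clocks rings before $\zeta_D$, then $\sigma'>t$. By Jensen's inequality,
\[
\ell'\ge\EE\frac H{H+k}=\sum_{i\in J}a_i^t\,\EE\Bigl[\frac1{H+k}\Bigm|G_i>t\Bigr]\ge\frac\omega{\omega+1+k}\ge\frac\omega{15rk}.
\]
For $i\in J$ we have $a_i^t\le e^{-1/r}$. So the probability that some mark before $\zeta_D$ exceeds $Bt$ is at most
\begin{equation}\label{long}
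\frac1k\sum_{i\in J}a_i^{Bt}\le\frac\omega k\,e^{-(B-1)/r}\le\frac\omega{30rk}\le\frac{\ell'}2 .
\end{equation}

\emph{Step 4: iteration.} We use the stopping argument of Hoffmann-J{\o}rgensen \cite{hj}. Let $\mathcal A_j$ be the event that $\bar\sigma>2jBt$ and no mark before $\zeta_D$ exceeds $Bt$. On $\mathcal A_j$ with $j\ge1$, the process $X$ passes the level $Bt$ before $\zeta_D$, and is at most $2Bt$ at that moment. The strong Markov property gives $\PP(\mathcal A_j)\le\bar\ell(Bt)\PP(\mathcal A_{j-1})$.

Take $j=2h$, where $h=\lfloor s/(4Bt)\rfloor\ge1$. By \eqref{square} and \eqref{long}, $\bar\ell(s)\le\ell'/2+(\nu/8)^h$. Since $\ell'<\bar\ell(s)$, we obtain
\[
\ell'<\bar\ell(s)\le2(\nu/8)^h\le\nu^h\le\nu .
\]
Thus $\nu\ne\ell'$, so $\nu=1/(k+1)$. Finally, $h\ge s/(8Bt)$.
\end{proof}

\subsection{Comparing the students}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{C}]
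Take $t=N'_\Delta\ge1$ and $s=N_\Delta-1$, and suppose that $s\ge160rt$. By definition, $\PP(\tau\le s)<p\le\PP(\tau'\le t)$. So \eqref{split} and Lemma~\ref{deep} give
\[
2k\gamma'-\ell(s)<kp-1\le k\gamma'-\ell' .
\]
Comparing the two ends, we find $\ell'+k\gamma'<\ell(s)$, and hence also $|1-kp|<\ell(s)$. Since $\ell(s)\le\bar\ell(s)$, Lemma~\ref{shallow} applies, and
\begin{equation}\label{key}
\max\bigl(\ell',\,|1-kp|\bigr)<\ell(s)\le(k+1)^{-s/(320rt)} .
\end{equation}
Therefore $s/t\le320r\Lambda(\Delta)$. In every case, then,
\[
N_\Delta/N'_\Delta\le1+\max\bigl(160r,\,320r\Lambda(\Delta)\bigr).
\]
This proves the second assertion of the theorem. The first follows, because $\Lambda(\Delta)$ is finite exactly when $1/p$ is not an integer.

For the third assertion, consider a sequence of examples with $p\to1/k_0$ and $\eta=|1-k_0p|>0$. We must show that
\begin{equation}\label{goal}
s/t\le(1/\kappa_{k_0}+o(1))\log(1/\eta).
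\end{equation}
We may pass to subsequences freely, and may assume that $s/t\to\infty$. By \eqref{key}, $|1-kp|\to0$, so eventually $k=k_0$. Also $\eta<\ell(s)$, $J\ne\emptyset$ and $\ell'\to0$. It is therefore enough to prove that
\begin{equation}\label{rate}
\ell(s)\le\exp\bigl(-(\kappa_k-o(1))\,s/t\bigr).
\end{equation}
Let $a_J$ be the largest overlap in $J$. Since $\ell'\ge a_J^t/(k+1)$, we have $a_J^t\to0$. We may assume that $t$ either tends to infinity or is constant.

Suppose that $t\to\infty$. Then $a_J^t\to0$ gives $M_J=o(t)$. We claim that $S_J\le(1+o(1))t$. Otherwise $t\le(1-2\varepsilon)S_J$ along a subsequence, for some $\varepsilon>0$. With probability $\varepsilon^k$, all the $U_i$ with $i\in D\cup\{1\}$ exceed $1-\varepsilon$. Given such values, $\sigma'$ has mean at least $(1-\varepsilon)S_J$ and variance at most $2M_JS_J=o(S_J^2)$. Hence $\liminf\ell'\ge\varepsilon^k$, a contradiction. Lemma~\ref{lund} now gives $\ell(s)\le\exp(-(k-o(1))s/t)$. Letting $m\to\infty$ in the definition of $\kappa_k$ shows that $\kappa_k\le k$, so \eqref{rate} holds.

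Suppose that $t$ is constant. Then $a_J\to0$. Every mark is at least $1$, so $|J|>t$ would imply $\ell'\ge1/\binom{t+1+k}k$. Thus eventually $|J|\le t$, and $n\le t+k$. Each word takes the memoryless student out of $J$ with probability at least $(1-a_J)k/(t+k-1)$. Hence
\[
\ell(s)\le\Bigl(\frac{t-1}{t+k-1}+o(1)\Bigr)^s .
\]
For $t=1$ this gives \eqref{rate} at once. For $t\ge2$ it does so because $t\log(1+k/(t-1))\ge\kappa_k$. This proves \eqref{goal}, and with it the theorem.
\end{proof}

\end{document}
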